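# Lower bounds for the bias of fitted values in a general class of beta regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simas, Barreto-Souza and Rocha (2010) remove the $O(n^{-1})$ bias of the coefficients of a beta regression and, separately, that of the fitted means and precisions. The corrected fitted values need not belong to the model. We ask how much of the bias of the fitted values can be removed by any estimator of the coefficients. First, for regular, possibly nonlinear, models and finitely many fitted values that identify the coefficients, we obtain the exact local asymptotic least bias among all estimators, randomized or not, with a given mean squared error of order $n^{-1}$. Second, we consider a log-linear precision with $h\ge2$ coefficients, including an intercept. For every $n\ge3$, every full-rank design and every estimator, we bound from below the largest relative bias of the fitted precision over the parameter space and the convex hull of the design. The leading term $(h-1)/(2n)$ is attained, for suitable designs with known means, as $h/n\to0$. For a log-linear precision on a convex region we also give an explicit estimator that attains the local bound. The gasoline data illustrate the results.

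## 1 Introduction

Beta regression is a standard tool for responses that are rates or proportions. Ferrari and Cribari-Neto (2004) related the mean to a linear predictor and kept the precision constant. Simas, Barreto-Souza and Rocha (2010), hereafter SBR, gave the precision its own predictor and allowed both predictors to be nonlinear. They derived the $O(n^{-1})$ biases of the maximum likelihood estimators (MLEs) of the coefficients, of the fitted means and of the fitted precisions.

SBR observe that corrected coefficients do not produce corrected fitted values, so they correct each fitted value separately. The result need not be a fit of the model. In their gasoline example, every member of the model has a precision that is monotone in temperature. Their corrected precisions rise from 66.0 to 432.6 and then fall to 337.1. One may hope that a better estimator of the coefficients, obtained from a penalty, a prior or a resampling scheme, would correct all fitted values at once.

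Most work on bias in this area concerns one chosen parameterization. The corrections of Cox and Snell (1968) and Firth (1993) were developed for beta regression by Ospina et al. (2006), SBR, Kosmidis and Firth (2010) and Grün et al. (2012). Kosmidis (2014) discusses their lack of invariance. Hirose and Mano (2020) choose a penalty to remove the bias of a given function of the parameters, while Kenne Pagui et al. (2017) and Benussi et al. (2026) treat median bias. For the MLE, the bias of the fitted values is known to have a component normal to the model, which reflects curvature and is unaffected by $O(n^{-1})$ shifts of the estimate. See Box (1971) and Cook et al. (1986), and Komaki (1996) for the analogous correction of predictive densities. These are the closest results we know. They are expansions for particular estimators and give no bound for the others.

Our goal is to obtain such bounds. There are three main results.

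(i) Under regularity conditions, Theorem 1 gives the exact local trade-off between the bias and the mean squared error (MSE) of the fitted values, over all estimators with MSE of order $n^{-1}$. The curvature term is the answer at the smallest possible MSE, but it is not a lower bound in general.

(ii) For a log-linear precision with an intercept and $h\ge 2$ coefficients, Theorem 2 shows that every estimator has worst-case relative bias at least
$$\tanh\left\{\frac{h-1}{2(n-2)}\left(1-\frac{h+1}{3(n-2)}\right)\right\}.$$
The worst case is over the precision coefficients and the convex hull of the design. The bound holds for all $n\ge3$ and all full-rank designs, with no condition on the estimator.

(iii) In the setting of (i), the least relative bias of a log-linear precision on a convex region is asymptotically $R^2/(4n)$. Here $R$ is the circumradius of the region in the metric given by the asymptotic covariance of the slopes. At finitely many points, the bias can be removed if and only if the points are in convex position. For a mean with a linear predictor and an intercept, it can always be removed at finitely many points. These two removals use randomized estimators.

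Both theorems start from the same observation. A linear combination of fitted values that is minimized at the true parameter acts as a loss function, so its bias is a risk. Positivity plays the same role in the theory of positive linear operators (Korovkin, 1960). Theorem 2 also uses the entropy form of the Bayesian information inequality (Efroimovich, 1979; Aras et al., 2019), applied to a measure reweighted by the estimator itself, and Ball's (1991) way of applying the Brascamp–Lieb inequality.

Section 2 describes the model. Section 3 obtains the asymptotic least bias, and Section 4 the finite-sample bound. Section 5 treats special cases, Section 6 returns to the gasoline data, and Section 7 concludes. Three auxiliary calculations are in the Appendix.

## 2 The model

Let $y_1,\dots,y_n$ be independent, with densities
$$\frac{\Gamma(\phi_i)}{\Gamma(\mu_i\phi_i)\Gamma((1-\mu_i)\phi_i)}\,y^{\mu_i\phi_i-1}(1-y)^{(1-\mu_i)\phi_i-1},\qquad 0<y<1 .$$
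The covariates are fixed, and $\mu_i=\mu(x_i;\beta)$ and $\phi_i=\phi(z_i;\theta)$, where
$$g_1(\mu(x;\beta))=f_1(x;\beta),\qquad g_2(\phi(z;\theta))=f_2(z;\theta).$$
The vectors $\beta$ and $\theta$ range over open subsets of $\mathbb R^k$ and $\mathbb R^h$. We write $\zeta=(\beta,\theta)$, and denote the log-likelihood, score and Fisher information by $\ell$, $U$ and $K$.

An estimator takes values in the parameter set and may use an auxiliary random variable independent of the data. If an expectation does not exist, the corresponding bias is taken to be infinite.

The asymptotic results concern a fixed point $\zeta^*$ and use two conditions. Section 4 uses neither.

**(A1)** The covariates lie in a fixed compact set. The functions $\mu$ and $\phi$, and their derivatives in $\zeta$ up to order four, are jointly continuous in the covariates and $\zeta$.

**(A2)** The empirical distribution of the covariates converges weakly, so that $K(\zeta)/n\to J(\zeta)$ locally uniformly. On a compact neighbourhood $C$ of $\zeta^*$, the matrix $J$ is nonsingular, and distinct values of $\zeta$ give functions $(\mu,\phi)$ that differ with positive limiting probability.

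Let $\hat\zeta$ maximize the likelihood over $C$. Let $B(\zeta)$ be the Cox–Snell bias, for which SBR give a matrix expression, and put $\tilde\zeta=\hat\zeta-B(\hat\zeta)$. We verify in the Appendix that, uniformly on compact subsets of the interior of $C$,
$$nE(\tilde\zeta-\zeta)\to0,\qquad nE(\tilde\zeta-\zeta)(\tilde\zeta-\zeta)^T\to J(\zeta)^{-1},\qquad E|\tilde\zeta-\zeta|^3=O(n^{-3/2}).\tag{1}$$

Let $\gamma$ stand for $\beta$, $\theta$ or $\zeta$, and let $\Sigma(\zeta)$ be the corresponding block of $J(\zeta)^{-1}$. Suppose that $b_n\to b$ uniformly on $C$, with $b$ continuous. For $F$ of class $C^3$, Taylor's formula and (1) give
$$n\big[E\,F\{\tilde\gamma+b_n(\hat\zeta)/n\}-F(\gamma)\big]\to\nabla F(\gamma)^Tb(\zeta)+\tfrac12\operatorname{tr}\{\Sigma(\zeta)\nabla^2F(\gamma)\}.\tag{2}$$
The convergence is uniform in $\zeta$ as in (1), and over families of functions $F$ with locally uniformly bounded derivatives up to order three. The trace term is the bias that remains in a fitted value after the coefficients have been corrected.

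## 3 Least bias of the fitted values

Let $m(\gamma)\in\mathbb R^N$ list the means, the precisions, or both, at finitely many covariate values. Each entry may be multiplied by a positive constant. Write $\Sigma=\Sigma(\zeta^*)$, let $D$ be the Jacobian of $m$ at $\gamma^*$, and put
$$u(\gamma)=m(\gamma)-m(\gamma^*),\qquad H_j=\tfrac12\operatorname{tr}\{\Sigma\nabla^2m_j(\gamma^*)\},\qquad s_0=\operatorname{tr}(D\Sigma D^T).$$
We require that the fitted values identify the coefficients.

**(A3)** The matrix $D$ has full column rank, and $u(\gamma)\to0$ only if $\gamma\to\gamma^*$.

Fix a norm $\|\cdot\|$ on $\mathbb R^N$, with dual norm $\|\cdot\|_*$, and keep $|\cdot|$ for the Euclidean norm. The local bias of a sequence of estimators $\check\gamma$ is
$$\mathcal R(\check\gamma)=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \sup_{|\zeta-\zeta^*|\le\delta}n\,\|E_\zeta\, m(\check\gamma)-m(\gamma)\| .$$
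For $0\le V<\infty$, let $\mathcal E(V)$ be the class of sequences with
$$\limsup_n\, nE_{\zeta^*}|u(\check\gamma)|^2\le s_0+V .$$
Thus $V$ is the permitted excess over the normalized MSE of the MLE. The union $\mathcal E(\infty)$ of these classes consists of all sequences whose fitted values have MSE $O(n^{-1})$ at $\zeta^*$.

We shall show that the least local bias in $\mathcal E(V)$ is
$$B^*(V)=\inf\Big\{\Big\|H+Db+\sum_l\nu_l\,u(\gamma_l)\Big\|:\ \nu_l\ge0,\ \ \sum_l\nu_l|u(\gamma_l)|^2\le V\Big\}.\tag{3}$$
The infimum runs over all vectors $b$ and all finite collections of weights $\nu_l$ and parameter values $\gamma_l$.

*Attainment.* Report $\gamma_l$ with probability $\nu_l/n$, and report $\tilde\gamma+b/n$ otherwise. By (2), $n$ times the bias of the fitted values converges, uniformly near $\zeta^*$, to a continuous function of $\zeta$. Its value at $\zeta^*$ is the vector inside the norm in (3). Applying (2) to $F=|u|^2$ shows that the normalized MSE tends to $s_0+\sum_l\nu_l|u(\gamma_l)|^2$. Hence the least local bias is at most $B^*(V)$.

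*The limit of an arbitrary estimator.* Let $\check\gamma\in\mathcal E(V)$ with $V<\infty$. Fix $\delta>0$ for which the lower limit in the definition of $\mathcal R$ is finite, and pass to a subsequence that attains it. By (A3), $\sqrt n(\check\gamma-\gamma^*)$ is tight under $\zeta^*$. Along a further subsequence, under $\zeta^*$,
$$nE\,u(\check\gamma)\to v,\qquad nE|u(\check\gamma)|^2\to s\le s_0+V,\qquad \big(\sqrt n(\check\gamma-\gamma^*),\,U/\sqrt n\big)\Rightarrow(\xi,G).$$
Here $G\sim N(0,J)$ with $J=J(\zeta^*)$, and $E|\xi|^2<\infty$ by Fatou's lemma. It suffices to prove that $\|v\|\ge B^*(V)$.

Let $L_n(t)$ be the likelihood ratio of $\zeta^*+t/\sqrt n$ to $\zeta^*$. A Taylor expansion gives
$$\log L_n(t)=t^TU/\sqrt n-t^TJt/2+o_P(1).$$
Write $\omega_i$ for the pair of shape parameters of $y_i$ at $\zeta^*$, $\epsilon_i=O(n^{-1/2})$ for its increment, and $\Lambda$ for the logarithm of the beta function. Then
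$$\log E\,L_n(t)^4=\sum_i\{\Lambda(\omega_i+4\epsilon_i)-4\Lambda(\omega_i+\epsilon_i)+3\Lambda(\omega_i)\}=O(1).$$
By Hölder's inequality, $\sqrt n\,u(\check\gamma)L_n(t)$ is bounded in $L^{4/3}$, and so it is uniformly integrable.

Let $P$ be the matrix that selects $\gamma$ from $\zeta$. The bias at $\zeta^*+t/\sqrt n$ is $O(n^{-1})$, so $E\{\sqrt n\,u(\check\gamma)L_n(t)\}\to DPt$. Since $D$ has full column rank,
$$E\big[\xi\exp(t^TG-t^TJt/2)\big]=Pt\qquad\text{for all }t .$$
Differentiation at $t=0$ gives $E\,\xi G^T=P$. Therefore
$$E\,\xi\xi^T-\Sigma=E(\xi-PJ^{-1}G)(\xi-PJ^{-1}G)^T\succeq0.\tag{4}$$

*Bias as a risk.* Suppose that $w(\gamma)=c^Tu(\gamma)+c_0|u(\gamma)|^2$ is nonnegative on the whole parameter set. Since $w(\gamma^*)=0$, its gradient vanishes at $\gamma^*$ and its Hessian $A$ there is positive semidefinite. Thus $nw(\check\gamma)\Rightarrow\xi^TA\xi/2$. Fatou's lemma and (4) give
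$$c^Tv+c_0s\ \ge\ \tfrac12E\,\xi^TA\xi\ \ge\ \tfrac12\operatorname{tr}(A\Sigma)=c^TH+c_0s_0 .$$
This holds for every such pair $(c,c_0)$. By the separation theorem, $(v-H,\,s-s_0)$ lies in the closed convex cone generated by the vectors $(u(\gamma),|u(\gamma)|^2)$. Consequently,
$$\|v\|\ge B^*(V+\varepsilon)-\varepsilon\qquad\text{for every }\varepsilon>0 .$$

It remains to remove $\varepsilon$. The distance from $u(\gamma)$ to the range of $D$ is at most a constant times $|u(\gamma)|^2$. Near $\gamma^*$ this follows from Taylor's formula and the rank condition. Elsewhere it holds because $|u|$ is bounded away from zero.

Now take weights admissible for $V+\varepsilon$ in (3) and multiply them by $V/(V+\varepsilon)$. The part of $\sum_l\nu_lu(\gamma_l)$ that is removed lies within $O(\varepsilon)$ of the range of $D$, so up to that error it can be absorbed in $Db$. Hence $B^*(V)\le B^*(V+\varepsilon)+O(\varepsilon)$, and $\|v\|\ge B^*(V)$.

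*No restriction on $V$.* Taking the infimum over finite $V$ extends both bounds to $V=\infty$. The closed convex cone generated by the $u(\gamma)$ contains the range of $D$, so $B^*(\infty)$ is the distance from $-H$ to this cone. Call $c$ a *supporting vector* if $c^Tu(\gamma)\ge0$ for all $\gamma$. The dual formula for the distance to a convex cone gives
$$B^*(\infty)=\max\{c^TH:\ c\text{ supporting},\ \|c\|_*\le1\}.\tag{5}$$

Suppose finally that zero is the only supporting vector. The convex cone generated by the $u(\gamma)$ is then dense, hence equal to $\mathbb R^N$, and finitely many $u(\gamma_l)$ generate it. We can therefore solve $H+\sum_l\nu_lu(\gamma_l)=0$ with all $\nu_l>0$. Since the $u(\gamma_l)$ span $\mathbb R^N$, the same equation with $\zeta$ in place of $\zeta^*$ has a positive continuous solution $\nu_l(\zeta)$ near $\zeta^*$. Extend these to nonnegative continuous functions on $C$. Reporting $\gamma_l$ with probability $\nu_l(\hat\zeta)/n$, and $\tilde\gamma$ otherwise, cancels the trace term in (2) throughout a neighbourhood. We have proved the following.

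**Theorem 1.** *Assume (A1)–(A3). For $0\le V\le\infty$,*
$$\inf_{\check\gamma\in\mathcal E(V)}\mathcal R(\check\gamma)=B^*(V),$$
*and $B^*(\infty)$ is given by (5). If zero is the only supporting vector, some randomized estimator in $\mathcal E(\infty)$ has fitted values with bias $o(n^{-1})$ uniformly near $\zeta^*$.*

The endpoint $B^*(0)=\min_b\|H+Db\|$ is the classical curvature term. Formula (3) says that whatever any estimator gains beyond it can also be gained by reporting other parameter values with probability of order $n^{-1}$. These randomized estimators are tuned to a neighbourhood of $\zeta^*$. They show that the bound is exact, and we do not propose them for data analysis.

## 4 Bias of the fitted precisions in finite samples

We now drop the asymptotics and all conditions on the estimator. Let $n\ge3$ and
$$\log\phi(z;\theta)=\alpha+z^T\tau,\qquad \theta=(\alpha,\tau)\in\mathbb R^h,\qquad z\in\mathbb R^d,\qquad d=h-1\ge1.\tag{6}$$
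Assume that $z_1,\dots,z_n$ affinely span $\mathbb R^d$. The means $\mu_i\in(0,1)$ are arbitrary and fixed, and the estimator may know them. Its worst-case relative bias is
$$\rho=\sup_{\theta\in\mathbb R^h}\ \sup_{z\in\operatorname{conv}\{z_1,\dots,z_n\}}\left|\frac{E_\theta\,\phi(z;\check\theta)}{\phi(z;\theta)}-1\right| .$$
In bounding $\rho$ from below we may assume that $\rho<1$. Any auxiliary random variable is included in the data $y$. Put $\lambda=n/2-1$.

*Normalizing the design.* Let $\bar z_i=(1,z_i^T)^T$. By the theorem of Kiefer and Wolfowitz (1960), there are probability weights $w_i$ such that
$$\bar z_i^T\Big(\sum_jw_j\bar z_j\bar z_j^T\Big)^{-1}\bar z_i\le h\quad\text{for all }i,$$
with equality when $w_i>0$. An affine change of the covariates leaves $\rho$ unchanged. We may therefore assume that
$$\sum_iw_iz_i=0,\qquad \sum_iw_iz_iz_i^T=I_d,\qquad |z_i|^2\le d\ \text{ with equality when }w_i>0.\tag{7}$$
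Define $\Psi(v)=\log\sum_iw_ie^{v^Tz_i}$, which is nonnegative. In the Appendix we deduce from (7) that
$$\int_{\mathbb R^d}e^{-\lambda\Psi(v)}\,dv\le\Big(\frac{2\pi}{\lambda}\Big)^{d/2}\exp\Big(\frac{h^2-1}{12\lambda}\Big).\tag{8}$$

*Reweighting by the estimator.* Let $\chi_0$ be smooth and compactly supported on $\mathbb R^h$, with $\int\chi_0^2=1$. For $a,L\ge1$, put
$$\chi(\theta)=L^{-h/2}\chi_0\big((\alpha-a)/L,\ \tau/L\big),\qquad \varpi=\chi^2,\qquad g(\theta,y)=e^{\ell(\theta;y)-\alpha}\,\varpi(\theta).$$
Let $Q$ be the probability distribution of $(\theta,y)$ with density $e^{\check\alpha(y)}g(\theta,y)/Z$. The origin belongs to the convex hull of the design, so
$$1-\rho\le E_\theta\,e^{\check\alpha-\alpha}\le1+\rho\quad\text{for all }\theta,\qquad\text{and hence}\quad Z\ge1-\rho.\tag{9}$$
We also have
$$e^{\check\alpha-\alpha}e^{\Psi(\check\tau-\tau)}=\sum_iw_i\,\phi(z_i;\check\theta)/\phi(z_i;\theta).$$
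Jensen's inequality now gives
$$E_Q\Psi(\check\tau-\tau)\le\log E_Qe^{\Psi(\check\tau-\tau)}\le\log\frac{1+\rho}{1-\rho}.\tag{10}$$

*Information under $Q$.* The weight $e^{\check\alpha}$ may concentrate on very unlikely samples, so the expected Fisher information cannot be used. We bound the observed information for every sample instead.

Write Stirling's formula as $\log\Gamma(x)=(x-\frac12)\log x-x+\frac12\log2\pi+r(x)$. Binet's expression for the remainder is
$$r(x)=\int_0^\infty\frac{2\arctan(t/x)}{e^{2\pi t}-1}\,dt\le\frac1{12x}.\tag{11}$$
Put $\eta_i=\alpha+z_i^T\tau$ and
$$W_i=\mu_i\log\frac{\mu_i}{y_i}+(1-\mu_i)\log\frac{1-\mu_i}{1-y_i}\ \ge0 .$$
Up to a term free of $\theta$,
$$\ell=\sum_i\{A_i(\eta_i)-\phi_iW_i\},\qquad A_i(\eta)=\frac\eta2+r(e^\eta)-r(\mu_ie^\eta)-r((1-\mu_i)e^\eta).\tag{12}$$
By (11), $A_i'(\eta)\to1/2$ and $A_i''(\eta)\to0$ as $\eta\to\infty$.

Let $\nabla$ and $\Delta$ denote the gradient and Laplacian in $\tau$. Since $W_i\ge0$ and $|z_i|^2\le d$,
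$$-\Delta\ell\le d\sum_i\phi_iW_i+d\sum_i|A_i''| .$$
For fixed $y$, the function $g$ is smooth and compactly supported in $\theta$. Integration by parts in $\alpha$ and in $\tau$ gives, respectively,
$$\int g\sum_i\phi_iW_i\,d\theta=\int g\Big(\sum_iA_i'-1\Big)d\theta+\int e^{\ell-\alpha}\,\partial_\alpha\varpi\,d\theta,$$
$$\int g\,|\nabla\log g|^2d\theta=\int e^{\ell-\alpha}|\chi\nabla\ell+2\nabla\chi|^2d\theta=\int e^{\ell-\alpha}\big(-\varpi\Delta\ell-\Delta\varpi+4|\nabla\chi|^2\big)d\theta .$$
Combining the last three displays, we obtain for every $y$
$$\int g\,|\nabla\log g|^2d\theta\le d\int g\Big\{\sum_i(A_i'+|A_i''|)-1\Big\}d\theta+\int e^{\ell-\alpha}\kappa\,d\theta,$$
where $\kappa=d\,|\partial_\alpha\varpi|+|\Delta\varpi|+4|\nabla\chi|^2$.

Multiply by $e^{\check\alpha}/Z$ and integrate over $y$. By (9), the last term contributes at most $\frac{1+\rho}{1-\rho}\int\kappa\,d\theta$, which is $O(1/L)$ uniformly in $a$. For fixed $L$, the expression in braces tends to $\lambda$ as $a\to\infty$, uniformly on the support of $\varpi$. Given $\varepsilon>0$, we can thus choose $L$ and then $a$ so that
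$$E_Q|\nabla\log g|^2\le d\lambda+\varepsilon.\tag{13}$$

*From information to bias.* Let $p$ be a density on $\mathbb R^d$ with finite Fisher information $I(p)=\int p\,|\nabla\log p|^2$ and compact support. The inequality of Stam (1959), in its $d$-dimensional form (Carlen, 1991), states that
$$\int p\log p\le\frac d2\log\frac{I(p)}{2\pi ed}.$$
Using $\log x\le x-1$ with $x=I(p)/(d\lambda)$, we get
$$\int p\log p\le\frac{I(p)}{2\lambda}-d+\frac d2\log\frac{\lambda}{2\pi}.$$
On the other hand, relative entropy is nonnegative, so for any fixed $\check\tau$,
$$\int p\log p+\lambda\int p(\tau)\Psi(\check\tau-\tau)\,d\tau\ge-\log\int e^{-\lambda\Psi}.$$
Together with (8), these two inequalities give
$$\lambda\int p(\tau)\Psi(\check\tau-\tau)\,d\tau\ge d-\frac{I(p)}{2\lambda}-\frac{h^2-1}{12\lambda}.$$

Apply this to the conditional density of $\tau$ given $(\alpha,y)$ under $Q$, and average. The average of $I(p)$ is the left side of (13). Using (10) and letting $\varepsilon\to0$, we find
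$$\log\frac{1+\rho}{1-\rho}\ \ge\ \frac{d}{2\lambda}-\frac{h^2-1}{12\lambda^2}=\frac{h-1}{n-2}\Big(1-\frac{h+1}{3(n-2)}\Big).$$

*A design that attains the leading term.* Take $h$ affinely independent points, each observed $M=n/h$ times, with all means known to equal $1/2$. Let $\eta_j$ now denote the log-precision at the $j$th point. For $M$ larger than an absolute constant, the Appendix constructs an estimator $\check\eta_j$ from the $j$th group such that
$$\log E\,e^{t(\check\eta_j-\eta_j)}=-\frac{\sigma^2(\eta_j)\,t(1-t)}{2M}+O(tM^{-3/2}),\qquad 0<\sigma^2\le2,\tag{14}$$
uniformly in $\eta_j\in\mathbb R$ and $t\in[0,1]$.

Define $\check\theta$ by requiring the fitted log-precision at the $j$th point to be $\check\eta_j+(h-1)/(2n)$. At a point $z$ with barycentric coordinates $t_1,\dots,t_h$, independence of the groups gives
$$\log\frac{E\,\phi(z;\check\theta)}{\phi(z;\theta)}=\frac{h-1}{2n}-\frac1{2M}\sum_j\sigma^2(\eta_j)\,t_j(1-t_j)+O(M^{-3/2}).$$
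Since $\sum_jt_j(1-t_j)\le1-1/h$, the subtracted term lies between $0$ and $(h-1)/n$. We have proved the following.

**Theorem 2.** *In model (6), for every $n\ge3$, every affinely spanning design, all means and every estimator of $\theta$,*
$$\rho\ \ge\ \tanh\left\{\frac{h-1}{2(n-2)}\left(1-\frac{h+1}{3(n-2)}\right)\right\}.$$
*If $n/h$ is a sufficiently large integer and the means are known to equal $1/2$, there are a design and an estimator for which*
$$\rho\le\frac{h-1}{2n}\Big\{1+O\big(\sqrt{h/n}\big)\Big\},$$
*with an absolute implied constant.*

In particular, the worst-case relative bias cannot tend to zero unless $h/n\to0$. The lower bound also applies to averages of fitted curves, such as posterior means and bagged fits. Indeed, drawing one curve according to the averaging weights gives a randomized estimator with the same expectation.

## 5 Some special cases

We now evaluate Theorem 1 for common specifications, assuming (A1) and (A2). In each case the covariate values $t_1,\dots,t_N$ at which the fit is assessed are distinct and affinely spanning, which gives (A3). For precisions we take $m_j(\theta)=\phi(t_j;\theta)/\phi(t_j;\theta^*)$ and the maximum norm, so that $\mathcal R$ measures the largest relative bias.

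### 5.1 Log-linear precision on a convex region

Consider model (6). Partition the asymptotic covariance of $\hat\theta$ as
$$\Sigma=\begin{pmatrix}\sigma_0&\sigma_1^T\\ \sigma_1&S\end{pmatrix},$$
and write $|z|_S^2=z^TSz$. We regard vectors in $\mathbb R^N$ as functions of $t_j$. The range of $D$ then consists of the affine functions, and
$$H(t)=\tfrac12\sigma_0+\sigma_1^Tt+\tfrac12|t|_S^2 .$$

Every $u(\theta)$ is a convex function of $t$. Hence, if $t_1=\sum_{j>1}w_jt_j$ is a convex combination, the vector $c=\frac12(-1,w_2,\dots,w_N)$ is supporting and has dual norm one. By (5),
$$B^*(\infty)\ge\tfrac14\sum_{j>1}w_j|t_j-t_1|_S^2.\tag{15}$$

Let $\mathcal Z$ be compact and convex, with nonempty interior. Let $z^\circ$ and $R$ be the centre and radius of the smallest $|\cdot|_S$-ball containing it. The centre is a convex combination of finitely many points of $\mathcal Z$ at distance $R$, since otherwise moving it towards the points at that distance would reduce the radius. Include the centre and these points among the $t_j$. Then (15) gives the lower bound $R^2/4$.

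To attain this bound, shift the corrected estimator of SBR:
$$\check\alpha=\tilde\alpha+\frac1n\Big(\frac{|z^\circ|_S^2-\sigma_0}{2}-\frac{R^2}4\Big),\qquad \check\tau=\tilde\tau-\frac1n\big(\sigma_1+Sz^\circ\big).\tag{16}$$
All quantities in the shifts are computed from the $\theta$-block of $nK(\hat\zeta)^{-1}$. The centre and radius depend continuously on $S$, so (2) applies. It gives, uniformly for $z\in\mathcal Z$,
$$\frac{E\,\phi(z;\check\theta)}{\phi(z;\theta)}-1=\frac1n\Big(\frac{|z-z^\circ|_S^2}2-\frac{R^2}4\Big)+o(n^{-1}).$$

**Corollary 1.** *Assume (A1), (A2) and (6). Consider all estimators whose fitted precision has MSE $O(n^{-1})$ at $\zeta^*$ for each $z\in\mathcal Z$. The least local value of $n$ times the largest relative bias on $\mathcal Z$ is $R^2/4$, and it is attained by (16).*

The estimator (16) is not randomized, is not tuned to $\zeta^*$, and has the same first-order MSE as the MLE. In this case a larger MSE of order $n^{-1}$ buys no reduction of bias.

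### 5.2 Log-linear precision at finitely many points

Suppose that only the values at $t_1,\dots,t_N$ matter. Adding an affine function to $H$ produces $\frac12|t-z|_S^2$ plus a constant, with both $z$ and the constant arbitrary. Hence
$$B^*(0)=\tfrac14\inf_z\Big(\max_j|t_j-z|_S^2-\min_j|t_j-z|_S^2\Big).$$
The infimum is attained, because the range of $D$ is closed. So $B^*(0)=0$ exactly when the points lie on a $|\cdot|_S$-sphere.

If one point lies in the convex hull of the others, (15) gives $B^*(\infty)>0$. Otherwise each $t_j$ is the unique maximizer, among the points, of some linear function $b_j^Tt$. Let $c$ be supporting, so that
$$\sum_lc_l\big(e^{a+b^Tt_l}-1\big)\ge0\qquad\text{for all }a,b .$$
Taking $b=0$ shows that $\sum_lc_l=0$. Taking $b=sb_j$ and $a=-sb_j^Tt_j$, and letting $s\to\infty$, shows that $c_j\ge0$. Thus $c=0$, and the last part of Theorem 1 applies.

**Corollary 2.** *Assume (A1), (A2) and (6). There is a possibly randomized estimator in $\mathcal E(\infty)$ whose fitted precisions at $t_1,\dots,t_N$ all have bias $o(n^{-1})$, uniformly near $\zeta^*$, if and only if no $t_j$ lies in the convex hull of the others.*

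The condition always holds when the dispersion covariates are binary. It fails for a single covariate with three or more values.

### 5.3 Other links for the precision

With the identity link and a linear predictor, $H=0$, and correcting the coefficients suffices.

For the square root link, let $\phi=(\bar z^T\theta)^2$, where $\bar z=(1,z^T)^T$ and $\bar z^T\theta>0$ on $\mathcal Z$. The vectors $a=\bar z/(\bar z^T\theta^*)$, $z\in\mathcal Z$, form a compact convex subset of the hyperplane $a^T\theta^*=1$. On this set, $u(\theta)=(a^T\theta)^2-1$ is convex, the range of $D$ consists of the affine functions, and $H=a^T\Sigma a$. The argument of Section 5.1 then gives the constant $R^2/2$, where $R$ is now the circumradius of this set in the norm $(a^T\Sigma a)^{1/2}$.

### 5.4 The mean with a linear predictor

Let $g_1(\mu)=\beta_0+x^T\beta_1$, with $\beta$ ranging over $\mathbb R^k$. Suppose that $g_1$ is an increasing diffeomorphism of $(0,1)$ onto $\mathbb R$, as are the logit, probit and complementary log-log links. Take $m_j=\mu(t_j;\beta)$.

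Let $c$ be supporting, and write $c(\mathcal A)=\sum_{j\in \mathcal A}c_j$. Call $\mathcal A$ a *cut* if a hyperplane strictly separates the points indexed by $\mathcal A$ from the rest. The empty and full sets are cuts. The indicator of any cut is a limit of vectors $m(\beta)$, so $c(\mathcal A)\ge c^Tm(\beta^*)$ for every cut.

The sets $\mathcal A_s=\{j:m_j(\beta^*)>s\}$ are cuts, and
$$c^Tm(\beta^*)=\int_0^1c(\mathcal A_s)\,ds .$$
It follows that $c(\mathcal A_s)=c^Tm(\beta^*)$ for almost every $s$. The set $\mathcal A_s$ is empty for $s$ near one and full for $s$ near zero. Hence $c^Tm(\beta^*)=0=\sum_jc_j$.

The complement of a cut is a cut, so now $c(\mathcal A)=0$ for every cut. Ordering the points along a direction that separates them shows that $c=0$.

**Corollary 3.** *Assume (A1), (A2) and this specification of the mean. For every finite affinely spanning set of covariate values, some randomized estimator in $\mathcal E(\infty)$ has fitted means with bias $o(n^{-1})$ uniformly near $\zeta^*$.*

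Whenever the curvature term $B^*(0)$ is positive, Theorem 1 shows that this removal must increase the leading term of the MSE.

## 6 Application to real data

SBR fit model (6) to the gasoline data of Prater (1956), with $n=32$, $h=2$, and temperatures between 205 and 444 degrees Fahrenheit. Theorem 2 shows that, on this design, every estimator of $\theta$ has worst-case relative bias at least
$$\tanh\Big\{\frac1{60}\Big(1-\frac1{30}\Big)\Big\}\approx1.6\% .$$

The remaining figures are leading-order approximations, evaluated from the estimates that SBR report. The standard error of the slope is $0.00361$. Corollary 1 therefore puts the least relative bias over the temperature range at
$$\frac{R^2}{4n}\approx\frac{(119.5\times0.00361)^2}{4}\approx4.7\% .$$

For comparison, consider substituting the Cox–Snell corrected coefficients into the model. At 205 degrees, SBR reduce the fitted precision from $77.5$ to $66.0$, which is an estimated relative bias of $0.148$. Their estimated coefficient biases account for $-0.62291+205\times0.00310\approx0.013$ of this. Substitution therefore leaves a relative bias of about $14\%$ at that temperature. The shift (16) reduces the largest relative bias to about one third of this value and keeps the fitted precision log-linear.

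## 7 Conclusions

We have determined how far the correction of coefficients in the SBR class can be pushed towards a correction of the fitted values. For regular models and estimators with MSE of order $n^{-1}$, the answer is (3). For a log-linear precision on a convex region it reduces to $R^2/(4n)$, and a shift of the SBR estimator attains it. Theorem 2 shows that, in the worst case, a bias of order $h/n$ remains for every estimator. Leaving the model, as SBR do, is therefore necessary for removing the $O(n^{-1})$ bias of a log-linear precision curve.

We have shown the finite-sample bound to be sharp only to leading order, and only for particular designs with known means. The best finite-sample bound when the mean coefficients are unknown remains open.

## Appendix

**Proof of (1).** Put $T_i=1-\log y_i-\log(1-y_i)$. For $\zeta\in C$, these variables have uniformly bounded moments of every order. On a compact neighbourhood of $C$, the $i$th term of $\ell$ and its derivatives up to order four are bounded by a constant times $T_i$.

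Fix $\varepsilon>0$ and $q\ge1$, and apply Rosenthal's inequality at the points of a finite net. Outside an event of probability $O(n^{-q})$, the function $\ell/n$ and its first three derivatives are uniformly within $\varepsilon$ of their expectations. By the identifiability in (A2), $\hat\zeta$ then lies in a small ball around $\zeta$, on which the Hessian of $\ell/n$ is close to $-J(\zeta)$. So $\hat\zeta$ solves the score equation, and $|\hat\zeta-\zeta|$ is at most a constant times $|U|/n$. Since $C$ is bounded, $E|\hat\zeta-\zeta|^q=O(n^{-q/2})$ for every $q$.

Expand the score equation to second order and write $\xi_n=K^{-1}U$. Then
$$\hat\zeta-\zeta=\xi_n+K^{-1}(\ell''+K)\xi_n+\tfrac12K^{-1}(E\ell''')[\xi_n,\xi_n]+O_{L^2}(n^{-3/2}).$$
The expectation of the second and third terms is the Cox–Snell bias $B(\zeta)$. By (A1) and (A2), $nB$ converges uniformly on $C$ to a continuous function. Hence $nE\{B(\hat\zeta)-B(\zeta)\}\to0$, and (1) follows.

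**Proof of (8).** We use the inequality of Brascamp and Lieb (1976) in the form given by Ball (1991). If unit vectors $e_i\in\mathbb R^h$ and numbers $c_i>0$ satisfy $\sum_ic_ie_ie_i^T=I_h$, then for every integrable $F\ge0$,
$$\int_{\mathbb R^h}\prod_iF(e_i^Tx)^{c_i}\,dx\le\Big(\int_{\mathbb R}F\Big)^h .$$
By (7), this applies with $e_i=\bar z_i/\sqrt h$ and $c_i=hw_i$, over the indices with $w_i>0$. Choose
$$F(t)=\exp\big\{(\lambda\sqrt h\,t-e^{\sqrt h\,t})/h\big\},\qquad\text{so that}\qquad \int F=h^{\lambda/h-1/2}\,\Gamma(\lambda/h).$$
At $x=(v_0,v)$, the product equals $\exp\{\lambda v_0-e^{v_0+\Psi(v)}\}$. Its integral over $v_0$ is $\Gamma(\lambda)e^{-\lambda\Psi(v)}$. Therefore
$$\int e^{-\lambda\Psi}\le\frac{h^{\lambda-h/2}\,\Gamma(\lambda/h)^h}{\Gamma(\lambda)}=\Big(\frac{2\pi}\lambda\Big)^{d/2}\exp\{h\,r(\lambda/h)-r(\lambda)\}.$$
Since $\arctan(hs)\le h\arctan s$ for $s\ge0$, formula (11) gives $r(\lambda/h)\le h\,r(\lambda)$. The last exponent is thus at most $(h^2-1)\,r(\lambda)\le(h^2-1)/(12\lambda)$.

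**Proof of (14).** Consider one group, with $\mu=1/2$ and $\phi=e^\eta$. From (11) and (12),
$$A(\eta)=\frac\eta2-\int_0^\infty\frac{\arctan(t/\phi)}{\sinh\pi t}\,dt,\qquad A'(\eta)=\frac12+\int_0^\infty\frac{\phi s}{\sinh(\pi\phi s)}\,\frac{ds}{1+s^2}.$$
Thus $1/2\le A'\le1$ and $A''\le0$, and every derivative of $A'$ is bounded on $\mathbb R$. All bounds below are uniform in $\eta$.

For $s>-1$ we have
$$E\,e^{-s\phi W}=\exp\{A(\eta)-A(\eta+\log(1+s))\}.$$
Hence $\phi W$ has mean $A'$, variance $A'-A''$, and bounded moments of every order. For $s\ge0$, this Laplace transform is at most $(1+s)^{-1/2}$, which is the transform of a gamma variable with shape $1/2$.

Let $\overline W$ be the mean of the $W_i$ in the group. By the identity $x^{-q}=\Gamma(q)^{-1}\int_0^\infty s^{q-1}e^{-sx}ds$, each negative moment of $\phi\overline W$ is at most that of a mean of $M$ such gamma variables. It is therefore bounded for large $M$. Putting $X=\log\{\phi\overline W/A'(\eta)\}$, we obtain for each fixed $q$ and large $M$
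$$E\,e^{q|X|}=O(1),\qquad E|X|^q=O(M^{-q/2}).$$
With $v=(A'-A'')/A'^2$, expansion of the logarithm also gives
$$EX=-\frac v{2M}+O(M^{-3/2}),\qquad EX^2=\frac vM+O(M^{-3/2}).$$

The function $T(\eta)=\eta-\log A'(\eta)$ is a bijection of $\mathbb R$ with $T'\ge1$, and its inverse has bounded derivatives of every positive order. The MLE is
$$\hat\eta=T^{-1}(-\log\overline W)=T^{-1}\{T(\eta)-X\},$$
so $|\hat\eta-\eta|\le|X|$. Taylor's formula gives
$$E(\hat\eta-\eta)=\frac{b(\eta)}M+O(M^{-3/2}),\qquad E(\hat\eta-\eta)^2=\frac{\sigma^2(\eta)}M+O(M^{-3/2}).$$
Here $\sigma^2=v/T'^2=1/(A'-A'')\le2$, and both $b$ and $\sigma^2$ are bounded and Lipschitz.

Set $\check\eta=\hat\eta-\{b(\hat\eta)+\sigma^2(\hat\eta)/2\}/M$ and $Y=\check\eta-\eta$. Then
$$EY=-\frac{\sigma^2}{2M}+O(M^{-3/2}),\qquad EY^2=\frac{\sigma^2}M+O(M^{-3/2}),\qquad E\big(|Y|^3e^{|Y|}\big)=O(M^{-3/2}).$$
Substituting these in $e^{tY}=1+tY+t^2Y^2/2+O(t^3|Y|^3e^{|Y|})$ and taking logarithms proves (14).

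## References

Aras, E., Lee, K.-Y., Pananjady, A., Courtade, T. A. (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *Proc. IEEE Int. Symp. Information Theory.*

Ball, K. (1991). Volume ratios and a reverse isoperimetric inequality. *J. London Math. Soc.* 44, 351–359.

Benussi, D., Kosmidis, I., Salvan, A., Sartori, N. (2026). Focused median bias reduction. arXiv:2606.28597.

Box, M. J. (1971). Bias in nonlinear estimation. *J. Roy. Statist. Soc. B* 33, 171–201.

Brascamp, H. J., Lieb, E. H. (1976). Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.* 20, 151–173.

Carlen, E. A. (1991). Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *J. Funct. Anal.* 101, 194–211.

Cook, R. D., Tsai, C.-L., Wei, B. C. (1986). Bias in nonlinear regression. *Biometrika* 73, 615–623.

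Cox, D. R., Snell, E. J. (1968). A general definition of residuals. *J. Roy. Statist. Soc. B* 30, 248–275.

Efroimovich, S. Yu. (1979). Information contained in a sequence of observations. *Problems Inform. Transmission* 15.

Ferrari, S. L. P., Cribari-Neto, F. (2004). Beta regression for modelling rates and proportions. *J. Appl. Statist.* 31, 799–815.

Firth, D. (1993). Bias reduction of maximum likelihood estimates. *Biometrika* 80, 27–38.

Grün, B., Kosmidis, I., Zeileis, A. (2012). Extended beta regression in R: shaken, stirred, mixed, and partitioned. *J. Statist. Software* 48(11).

Hirose, M. Y., Mano, S. (2020). Asymptotic bias reduction of maximum likelihood estimates via penalized likelihoods with differential geometry. arXiv preprint.

Kenne Pagui, E. C., Salvan, A., Sartori, N. (2017). Median bias reduction of maximum likelihood estimates. *Biometrika* 104, 923–938.

Kiefer, J., Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12, 363–366.

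Komaki, F. (1996). On asymptotic properties of predictive distributions. *Biometrika* 83, 299–313.

Korovkin, P. P. (1960). *Linear Operators and Approximation Theory.* Hindustan Publishing, Delhi.

Kosmidis, I. (2014). Bias in parametric estimation: reduction and useful side-effects. *WIREs Comput. Statist.* 6, 185–196.

Kosmidis, I., Firth, D. (2010). A generic algorithm for reducing bias in parametric estimation. *Electron. J. Statist.* 4, 1097–1112.

Ospina, R., Cribari-Neto, F., Vasconcellos, K. L. P. (2006). Improved point and interval estimation for a beta regression model. *Comput. Statist. Data Anal.* 51, 960–981.

Prater, N. H. (1956). Estimate gasoline yields from crudes. *Petroleum Refiner* 35, 236–238.

Simas, A. B., Barreto-Souza, W., Rocha, A. V. (2010). Improved estimators for a general class of beta regression models. *Comput. Statist. Data Anal.* 54, 348–366. Numerical values are quoted from arXiv:0809.1878.

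Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 101–112.
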